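\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\NAT}{\mathbb{N}}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\bt}{\mathbf{b}}
\newcommand{\tp}{\mathbf{t}}
\newcommand{\dleq}{\trianglelefteqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\fork}{\mathsf{fork}}
\newcommand{\ceq}{\mathrel{=\,=}}
\newcommand{\cneq}{\mathrel{/\!=}}

\title{Limits of Rule-by-Rule Translation for Qualified\\ Constraint Functional Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Rule-by-Rule Translation for QCFLP}
\institute{}

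\begin{document}
\maketitle

\begin{abstract}
Qualified functional logic programs are implemented by giving each function one more argument and adding real constraints to each rule. We study how large this argument must be when the qualification domain is arbitrary and the required qualification value is supplied with the goal. For finite programs with at most two attenuation factors other than the top value, three real numbers always suffice. For a four-rule program with three such factors, no argument of bounded size suffices, whatever semialgebraic constraints are added. With $k\geq 4$ factors and values of depth $n$, the worst-case size is $n^{k-1}$ up to a factor $O(\log^2 n)$. For $k=3$ we prove the same when the added constraints have finitely many solutions on each input, and a lower bound $\Omega(n/\log n)$ in general. Translations are required to preserve partial results as well as total ones.
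\end{abstract}

\section{Introduction}

Logic languages with graded truth go back at least to van Emden \cite{vE86}. A convenient way to implement them is by translation: the grades become additional arguments, and a constraint solver does the arithmetic. This method was used for Qualified Logic Programming \cite{RR08}, where the grades belong to a lattice $\D$ called a \emph{qualification domain}.

Caballero, Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{CRR09} extended the method to lazy functions. In their scheme $\mathrm{QCFLP}(\D,\mathcal C)$, a rule $f(\bar t)\xrightarrow{\alpha} r\Leftarrow\Delta$ carries an \emph{attenuation factor} $\alpha$, which lowers the qualification of the results it computes. Their transformation adds one argument to each function and some primitive constraints to each rule. It assumes that the order and the attenuation operation of $\D$ are \emph{expressible} in the constraint domain $\mathcal C$. For the domain $\U$ of certainty degrees and the domain $\R$ of real constraints, the new argument is a single number.

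We ask how far this technique can be taken. We keep only its format, which we call a \emph{local translation}: one more argument, any primitive $\R$-constraints, and no auxiliary functions. The value $d$ that a result must reach is passed as an arbitrary \emph{code}, a term that may contain real numbers of unlimited precision. The size of a code is its number of distinct subterms. We measure it against the \emph{depth} $n$ of $d$, which is the point beyond which the uses of a factor need no longer be counted. A translation is \emph{directed} if its added constraints have finitely many solutions on each input.

One real number can store everything that a finite program needs to know about $d$. The difficulty is that each rule application has only a fixed number of constraints with which to read it. The outcome depends on the number $k$ of distinct attenuation factors other than the top value:
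\begin{center}
\begin{tabular}{c@{\quad}|@{\quad}c@{\quad}|@{\quad}c@{\quad}|@{\quad}c}
 & upper bound & lower bound & lower bound\\
 & (directed) & (directed) & (all local translations)\\ \hline
$k\le 2$ & three reals & -- & --\\
$k=3$ & $O(n^2)$ & $\Omega(n^2/\log^2 n)$ & $\Omega(n/\log n)$\\
$k\ge 4$ & $O(n^{k-1})$ & $\Omega(n^{k-1}/\log^2 n)$ & $\Omega(n^{k-1}/\log^2 n)$
\end{tabular}
\end{center}
The upper bounds hold for every finite program over every qualification domain. The lower bounds hold for the program $\G_k$ of Figure~\ref{fig:gen} over an explicit countable domain. The hard values can be written down with $O(n^{k-1})$ bits, so for $k\ge4$ exact real arithmetic saves at most a polylogarithmic factor. We also show that three factors force unbounded codes over a countable power of $\U$.

\begin{figure}[h]
\[
g \xrightarrow{\ \tp\ } \fork(g,g) \qquad\qquad g \xrightarrow{\ \alpha_i\ } \mathsf a_i(g)\quad (1\le i\le k)
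\]
\caption{The program $\G_k$. The symbols $\fork$ and $\mathsf a_i$ are constructors.}
\label{fig:gen}
\end{figure}

The closest work is \cite{CRR09} and its successor \cite{CRR14}. The latter treats constraint logic programs with proximity relations, allows values to be encoded by terms, and covers booleans, certainty degrees, weights and their finite strict products. Both papers assume expressibility, and we know of no earlier lower bound for translations of this kind.

Several of our tools come from elsewhere. Kirsten \cite{Kir11} truncates counters by Dickson's lemma for weighted automata. The description of a Young diagram by its diagonal profile is classical, and storing a tape in two reals is standard in analog computation \cite{SS95}. Goldberg and Jerrum \cite{GJ95} bound Vapnik--Chervonenkis dimension by counting sign conditions, and Moore \cite{Moo98} derives limits on real-time analog recognizers from such bounds. Our bound $\Omega(n/\log n)$ adapts their method to existential constraints over terms, separating terms from arithmetic as Nelson and Oppen do \cite{NO79}. That method treats each computation path on its own and falls short of the upper bound by a factor of about $n$. The new step in the stronger bounds is to let many paths share one large computation, and to use laziness to extract each path from it.

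Section~\ref{sec:prelim} recalls the scheme and defines local translations. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Domains, Programs and Local Translations}\label{sec:prelim}

\subsection{Qualification and Constraint Domains}

We order $\NAT^k$ componentwise. We write $\eps_i$ for its unit vectors and $|v|$ for the sum of the coordinates of $v$. A \emph{down-set} is a downward closed subset of $\NAT^k$.

\begin{definition}[Qualification Domains \cite{CRR09}]
A \emph{qualification domain} $\D=\langle D,\dleq,\bt,\tp,\circ\rangle$ is a lattice with bottom $\bt$ and top $\tp$, together with an associative, commutative and monotonic operation $\circ$. This operation has unit $\tp$, distributes over the meet $\sqcap$, and satisfies $d\circ e\neq e$ for $d,e\notin\{\bt,\tp\}$. \qed
\end{definition}

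Note that $d\circ e\dleq e$ always holds. The basic example is $\U=\langle[0,1],\le,0,1,\times\rangle$. We need two more.

\begin{example}[The domains $\F_k$ and $\U^\omega$]\label{ex:domains}
\begin{enumerate}
\item The elements of $\F_k$ are the finite nonempty down-sets of $\NAT^k$, together with $\bt=\NAT^k$. The order is reverse inclusion, so $\tp=\{0\}$ and $\sqcap$ is union. Attenuation is the sum $d\circ e=\{u+v\mid u\in d,\ v\in e\}$. It preserves down-sets and distributes over unions, and adding a down-set other than $\{0\}$ strictly enlarges a finite nonempty set. An element can be read as the set of admissible ways of spending $k$ resources. We put $\alpha_i=\{0,\eps_i\}$.
\item The elements of $\U^\omega$ are the functions $\NAT^3\to(0,1]$, together with the zero function as $\bt$. Order and product are pointwise. An element gives a certainty degree in each of countably many scenarios. We put $\alpha_i(\lambda)=2^{-\lambda_i}$ for $i=1,2,3$. \qed
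\end{enumerate}
\end{example}

The \emph{terms} of the constraint domain $\R$ are built from variables, real numbers, finitely many constructors and the undefined value $\bot$. A term is \emph{total} if it contains no $\bot$. We write $t\sqsubseteq t'$ if $t'$ arises from $t$ by replacing occurrences of $\bot$. We assume a binary constructor, so that tuples $\langle t_1,\dots,t_j\rangle$ are available as nested pairs.

The primitives are strict equality and arithmetic. On ground terms, $t\ceq t'$ yields \emph{true} iff $t$ and $t'$ are the same total term. It yields \emph{false} iff they have no common $\sqsubseteq$-upper bound. An arithmetic primitive is a partial function from $\REAL^j$ to the reals or the booleans whose graph is semialgebraic. Outside its domain it yields only $\bot$. Any set of such primitives that contains $+,-,\times,/,<$ is allowed.

An atomic constraint has the form $p(\bar e)\ceq v$, with $p$ primitive and $v$ a variable, a real or a nullary constructor. We omit ``$\ceq \mathit{true}$'' and write $e\cneq e'$ for $(e\ceq e')\ceq\mathit{false}$. A constraint is \emph{primitive} if it contains no defined function.

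\subsection{Programs and Proofs}

A program $\Prog$ is a set of left-linear rules $f(\bar t)\xrightarrow{\alpha}r\Leftarrow\Delta$ without occurrences of $\bot$, where $\alpha\ne\bt$ and $\Delta$ is a conjunction of atomic constraints. \emph{All programs in this report are finite.} A \emph{statement} $\psi$ is an atomic constraint or a production $e\to t$, where $t$ is a term.

Fix a finite set $\Pi$ of atomic primitive constraints. A \emph{plain proof} of $\psi\Leftarrow\Pi$ ignores attenuation factors and uses the following inferences \cite[Fig.~4]{CRR09}.
\begin{itemize}
\item \textbf{TI} infers $e\to\bot$, and any statement if $\Pi$ is unsatisfiable. It takes precedence over the other inferences.
\item \textbf{RR} infers $v\to v$ for a variable or a real $v$.
\item \textbf{DC} infers $c(\bar e)\to c(\bar t)$ from the premises $e_i\to t_i$.
\item \textbf{PF} and \textbf{AC} infer $p(\bar e)\to v$ and $p(\bar e)\ceq v$ from the premises $e_i\to t_i$, provided that $\Pi$ entails $p(\bar t)\to v$ and $p(\bar t)\ceq v$, respectively.
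\item \textbf{DF} uses an instance $(f(\bar t)\xrightarrow{\alpha}r\Leftarrow\Delta)\theta$ of a rule, where $\theta$ maps variables to terms. It infers $f(\bar e)\to t$ from the \emph{argument premises} $e_i\to t_i\theta$ and the \emph{body premises} $r\theta\to t$ and $\delta\theta$ ($\delta\in\Delta$).
\end{itemize}
For an unqualified program $\Prog'$, we write $\Prog'\vdash\psi\Leftarrow\Pi$ if such a proof exists.

A \emph{qualified proof} is a plain proof whose nodes are labelled by values other than $\bt$. The label $d$ of a conclusion and the label $d'$ of a premise must satisfy $d\dleq\alpha\circ d'$ for body premises, and $d\dleq d'$ otherwise. We write $\Prog\vdash\psi\sharp d\Leftarrow\Pi$ if there is a qualified proof with root label $d$. An empty $\Pi$ is omitted. A ground primitive constraint \emph{holds} if it is derivable with $\Pi=\emptyset$.

We use two properties of derivability \cite[Lemma~4]{CRR09}, \cite{LRV07}.
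\begin{itemize}
\item \emph{Approximation.} For terms $t,t'$ and satisfiable $\Pi$, the statement $t\to t'\Leftarrow\Pi$ is derivable iff $t'\sqsubseteq t$.
\item \emph{Entailment.} If $\psi\Leftarrow\Pi$ is derivable and $\Pi'$ entails $\Pi\theta$, then $\psi\theta\Leftarrow\Pi'$ is derivable. It stays derivable if the constraint $\psi\theta$, or the left side of the production $\psi\theta$, is increased with respect to $\sqsubseteq$.
\end{itemize}

\subsection{Local Translations}

For a term $w$, let $\psi[w]$ be the result of replacing every call $f(\bar e)$ to a defined function in $\psi$, at any nesting level, by $f'(\bar e,w)$. The same notation applies to expressions and conditions.

\begin{definition}[Local Translations]\label{def:local}
A \emph{local translation} of $\Prog$ consists of a finite unqualified program $\Prog'$ and a map $\iota$ from $D\setminus\{\bt\}$ to total ground terms, called \emph{codes}, subject to two requirements.
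\begin{enumerate}
\item Each rule of $\Prog'$ has the form $f'(\bar t,W)\to r'\Leftarrow\Phi,\Delta'$ for some rule $f(\bar t)\xrightarrow{\alpha}r\Leftarrow\Delta$ of $\Prog$. Here $\Phi$ is any conjunction of atomic primitive constraints. The parts $r',\Delta'$ arise from $r,\Delta$ by priming each call to a defined function and appending a variable to its arguments. The appended variables and $W$ do not occur in the source rule, and they need not be distinct.
\item For all $\psi$, $d$ and $\Pi$: $\ \Prog\vdash\psi\sharp d\Leftarrow\Pi$ iff $\Prog'\vdash\psi[\iota(d)]\Leftarrow\Pi$.
\end{enumerate}
The translation is \emph{directed} if each of its rules has the following property: once total ground values are fixed for $W$ and the variables of the source rule, $\Phi$ holds for only finitely many total ground values of the remaining variables. \qed
\end{definition}

A source rule may have several translated rules, and $\iota$ need not be computable or respect any operation of $\D$.

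The transformation of \cite{CRR09} is a local translation with $\iota(d)=d$, whenever $\D$ is expressed by conjunctions of atomic constraints. Indeed, Theorem~3 of that paper is requirement~2, except that the calls may receive certain values above $d$. These can be lowered to $d$, because the head variable $W$ of a transformed rule is only required to be a qualification value lying below certain bounds.

Let $\alpha_1,\dots,\alpha_k$ be the distinct attenuation factors of $\Prog$ other than $\tp$. We call them the \emph{factors} of $\Prog$. For $v\in\NAT^k$ we put $\alpha^v=\alpha_1^{v_1}\circ\dots\circ\alpha_k^{v_k}$.

\begin{definition}[Budget, Depth and Size]
The \emph{budget} of $d\neq\bt$ is the down-set $A_d=\{v\in\NAT^k\mid d\dleq\alpha^v\}$. The \emph{depth} of a down-set $A$ is the least $n$ such that $v\in A\iff\min(v,n)\in A$ for all $v$, the minimum being taken in each coordinate. The depth of $d$ is that of $A_d$.

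The \emph{size} of a term is its number of distinct subterms. For a local translation, $m(n)$ is the supremum of the sizes of the codes of values of depth at most $n$. \qed
\end{definition}

By Dickson's lemma the complement of a down-set has finitely many minimal elements, so the depth is finite. It is at most $n$ if $A\subseteq[0,n-1]^k$. For example, over $\U$ with the single factor $0.9$, the value $0.65$ has budget $\{0,\dots,4\}$ and depth $5$.

\section{Upper Bounds}\label{sec:upper}

\subsection{Translating by Means of Counters}

Give each node of a plain proof $\T$ a weight in $\NAT^k$. The root has weight $0$. A body premise of a rule with factor $\alpha_i$ has the weight of its conclusion plus $\eps_i$. Every other premise has the weight of its conclusion. Let $\wt(\T)$ be the set of weights that occur.

\begin{lemma}[Weights]\label{lem:weights}
$\Prog\vdash\psi\sharp d\Leftarrow\Pi$ iff $\psi\Leftarrow\Pi$ has a plain proof $\T$ with $\wt(\T)\subseteq A_d$.
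\end{lemma}
\begin{proof}
Put $\val(\T)=\bigsqcap_{v\in\wt(\T)}\alpha^v$, so that the inclusion means $d\dleq\val(\T)$. By distributivity, $\val(\T)$ is the meet of the values $\alpha\circ\val(\T')$ for the subproofs $\T'$ of the body premises of the root, and of the values $\val(\T')$ for its other premises. By induction, the root label of any qualified proof is therefore below $\val(\T)$.

Conversely, let $d\dleq\val(\T)$. Label the root by $d$ and every other node by the value of its subproof. These labels are above $d$, hence different from $\bt$, and they satisfy the required inequalities. \qed
\end{proof}

A translation thus only has to follow a walk through a down-set.

\begin{definition}[Counters]
A \emph{$k$-counter} consists of conjunctions $\Step_i(W,W')$ of atomic primitive constraints ($1\le i\le k$), possibly with further variables, and a total ground term $w(A,v)$ for each down-set $A$ and each $v\in A$. When $W=w(A,v)$, the conjunction $\Step_i$ must have a ground solution iff $v+\eps_i\in A$, and every ground solution must have $W'=w(A,v+\eps_i)$. \qed
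\end{definition}

\begin{lemma}[From Counters to Translations]\label{lem:counter}
Given a $k$-counter, put $\iota(d)=w(A_d,0)$ and translate each rule $f(\bar t)\xrightarrow{\alpha}r\Leftarrow\Delta$ into
\[
\begin{array}{ll}
f'(\bar t,W)\to r[W']\Leftarrow\Step_i(W,W'),\ \Delta[W'] \qquad & \text{if }\alpha=\alpha_i,\\
f'(\bar t,W)\to r[W]\Leftarrow\Delta[W] & \text{if }\alpha=\tp,
\end{array}
\]
with all added variables fresh. The result is a local translation.
\end{lemma}
\begin{proof}
For unsatisfiable $\Pi$, both sides of requirement~2 hold by \textbf{TI}. Otherwise fix a solution $\eta$ of $\Pi$, defined on all variables. Write $A=A_d$ and $w_v=w(A,v)$. By Lemma~\ref{lem:weights}, it suffices to prove two claims for all $v\in A$:
\begin{enumerate}
\item[(a)] If $\psi\Leftarrow\Pi$ has a plain proof $\T$ with $v+\wt(\T)\subseteq A$, then $\Prog'\vdash\psi[w_v]\Leftarrow\Pi$.
\item[(b)] If $\Prog'\vdash\psi[w]\Leftarrow\Pi$ for a term $w$ with $w\eta\sqsubseteq w_v$, then such a $\T$ exists.
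\end{enumerate}
We use induction on the given proof. Inferences other than \textbf{DF} are copied, and the induction hypothesis applies to their premises. It also applies directly to the argument premises of the source rule in a \textbf{DF} step. It remains to treat the rest of a \textbf{DF} step, with substitution $\theta$.

\smallskip\noindent[(a)] Extend $\theta$ by $W\mapsto w_v$. The new premise $w_v\to w_v$ is derivable by approximation. If the factor is $\tp$, apply the induction hypothesis to the body premises at $v$. If it is $\alpha_i$, the premise $r\theta\to t$ has weight $\eps_i$, so $v+\eps_i\in A$. Extend $\theta$ by a solution of $\Step_i$, and apply the induction hypothesis to the body premises at $v+\eps_i$.

\smallskip\noindent[(b)] Approximation gives $W\theta\sqsubseteq w$, so $W\theta\eta\sqsubseteq w_v$. If the factor is $\tp$, apply the induction hypothesis to the body premises with the term $W\theta$. If it is $\alpha_i$, then $\Step_i\theta$ is derivable under $\Pi$. By entailment, $\Step_i$ holds when $W$ has the value $w_v$ and its other variables have their values under $\theta\eta$. Hence $v+\eps_i\in A$ and $W'\theta\eta=w_{v+\eps_i}$. The remaining body premises are $(r\theta)[W'\theta]\to t$ and $(\delta\theta)[W'\theta]$ for $\delta\in\Delta$, and the induction hypothesis applies to them at $v+\eps_i$. \qed
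\end{proof}

\subsection{Two Factors}

The boundary of a down-set in $\NAT^2$ can be treated as a tape. When it is indexed by diagonals, each attenuation moves the head by one square.

\begin{theorem}[Three Reals for Two Factors]\label{thm:two}
Every program with at most two factors, over any qualification domain, has a directed local translation whose codes are triples of real numbers.
\end{theorem}
\begin{proof}
It suffices to build a $2$-counter, since for $k<2$ we can replace $A$ by $A\times\NAT^{2-k}$.

First let $A\neq\NAT^2$ be a down-set. Every diagonal eventually leaves $A$, so for $c\in\mathbb Z$ we may put
\[
h(c)=\min\{i+j\mid (i,j)\in\NAT^2\setminus A,\ i-j=c\}.
\]
Then $(i,j)\in A$ iff $i+j<h(i-j)$. The complement of $A$ is upward closed, so $h(c\pm1)\le h(c)+1$. Since $h(c)\equiv c\pmod 2$, it follows that $|h(c+1)-h(c)|=1$. For $A=\NAT^2$ we put $h(c)=|c|+1$, which also has this last property.

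Define
\[
R(c)=\sum_{t\ge1}\frac{h(c+t)-h(c+t-1)}{3^t},\qquad
L(c)=\sum_{t\ge1}\frac{h(c-t)-h(c-t+1)}{3^t},
\]
and let $w(A,(i,j))=\langle L(i-j),\,R(i-j),\,h(i-j)-i-j\rangle$. The constraints are
\[
\begin{array}{ll}
\Step_1: & W\ceq\langle L,R,G\rangle,\ \ E\times E\ceq1,\ \ 0<E\times R,\ \ G+E-1\cneq0,\\
& W'\ceq\langle (L-E)/3,\ 3\times R-E,\ G+E-1\rangle;\\[3pt]
\Step_2: & W\ceq\langle L,R,G\rangle,\ \ E\times E\ceq1,\ \ 0<E\times L,\ \ G+E-1\cneq0,\\
& W'\ceq\langle 3\times L-E,\ (R-E)/3,\ G+E-1\rangle .
\end{array}
\]

Consider $\Step_1$ at $(i,j)\in A$, with $c=i-j$. The first summand of $R(c)$ is $\pm1/3$, and the others add up to at most $1/6$ in absolute value. So the only possible value of $E$ is $h(c+1)-h(c)$. The definitions give
\[
L(c+1)=\frac{L(c)-E}{3},\quad R(c+1)=3R(c)-E,\quad h(c+1)-(i+1)-j=G+E-1 .
\]
Thus $W'$ is as required.

If $A\ne\NAT^2$, then $G$ is positive and even. Hence $G+E-1\ge0$, and this number is nonzero exactly when $(i+1,j)\in A$. If $A=\NAT^2$, it is odd and so never zero.

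The case of $\Step_2$ is symmetric. For any value of $W$, each $\Step_i$ has at most one solution, so the translation given by Lemma~\ref{lem:counter} is directed. \qed
\end{proof}

This theorem cannot be obtained by expressing $\D$ with tuples of reals. In $\F_2$, the conditions $d\dleq\alpha^{(i,n-i)}$ for $0\le i\le n$ take all $2^{n+1}$ combinations of truth values as $d$ varies. A semialgebraic relation has finite Vapnik--Chervonenkis dimension \cite{GJ95}. So no encoding of $\F_2$ by real tuples of fixed length turns $\dleq$ into the restriction of such a relation.

\subsection{More Factors}

For larger $k$ we store the budget as a linked table.

\begin{proposition}[Tables]\label{prop:table}
For fixed $k\ge3$, every program with $k$ factors, over any qualification domain, has a directed local translation with $m(n)=O(n^{k-1})$.
\end{proposition}
\begin{proof}
Let $A$ have depth $n$. For $u\in\NAT^{k-1}$, let $h(u)\in\NAT\cup\{\infty\}$ be the number of $z$ with $(u,z)\in A$. Put $\gamma(u)=1/(h(u)+1)$, with $1/\infty=0$. Then $(u,z)\in A$ iff $(z+1)\gamma(u)<1$. Moreover $\gamma(u)=\gamma(\min(u,n))$.

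For $u\in[0,n]^{k-1}$ define the term $X_u=\langle\gamma(u),C_1,\dots,C_{k-1}\rangle$, where $C_i$ is $X_{u+\eps_i}$ if $u_i<n$ and the number $0$ otherwise. Put $w(A,(u,z))=\langle X_{\min(u,n)},z\rangle$. This term has $O((n+1)^{k-1})$ distinct subterms.

Every $\Step_i$ starts with $W\ceq\langle X,Z\rangle,\ X\ceq\langle G,C_1,\dots,C_{k-1}\rangle$. For $i=k$ it continues with $(Z+2)\times G<1,\ W'\ceq\langle X,Z+1\rangle$. For $i<k$ it continues with
\[
\begin{array}{l}
(C_i\ceq0)\ceq B,\quad (X'\ceq X)\ceq B,\quad (X'\ceq C_i)\ceq B',\quad B\cneq B',\\
X'\ceq\langle G',C'_1,\dots,C'_{k-1}\rangle,\quad (Z+1)\times G'<1,\quad W'\ceq\langle X',Z\rangle .
\end{array}
\]
The first line says that $X'=X$ if $C_i=0$, and $X'=C_i$ otherwise. So $X'=X_{\min(u+\eps_i,n)}$, and the inequality tests whether $(u+\eps_i,z)\in A$. This is a $k$-counter. Since $W$ determines all the other variables, the resulting translation is directed. \qed
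\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section we fix a local translation $(\Prog',\iota)$ of $\G_k$. Implicit constants may depend on $k$, on $\Prog'$ and on the signature.

A \emph{tree} is a term built from $\fork$, the $\mathsf a_i$ and $\bot$. Its \emph{leaves} are the occurrences of $\bot$, and its other positions are its \emph{nodes}. The \emph{vector} of a position counts the occurrences of each $\mathsf a_i$ strictly above it. A total ground term $w$ \emph{accepts} a tree $\tau$ if $\Prog'\vdash g'(w)\to\tau$.

The weights in the plain proof of $g\to\tau$ are the vectors of the positions of $\tau$. By Lemma~\ref{lem:weights} and Definition~\ref{def:local},
\begin{equation}\label{eq:accept}
\iota(d)\text{ accepts }\tau\iff\text{the vector of every leaf of $\tau$ lies in }A_d .
\end{equation}

\subsection{Runs and their Real Parameters}

A \emph{run} on $\tau$ from $w$ assigns two things to each node: a rule of $\Prog'$ that produces the symbol at that node, and total ground values for the variables of the rule such that its constraint $\Phi$ holds. At the root, $W$ must have the value $w$. At any other node, $W$ must have the value that the parent passes to the corresponding call. The tree $\bot$ has the empty run.

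A run on $\tau$ restricts to a run on every tree $\tau'\sqsubseteq\tau$. This is how laziness enters the argument.

\begin{lemma}[Runs]\label{lem:runs}
$w$ accepts $\tau$ iff there is a run on $\tau$ from $w$.
\end{lemma}
\begin{proof}
A run yields a proof by using \textbf{DF} and \textbf{DC} at each node and \textbf{TI} at each leaf.

For the converse we use induction on $\tau\ne\bot$. The proof of $g'(w)\to\tau$ ends with \textbf{DF}, for some rule and some $\theta$. Here $W\theta\sqsubseteq w$, and $\Phi\theta$ is derivable. For each call $g'(V)$ in the rule, $g'(V\theta)\to\tau'$ is derivable for the corresponding subtree $\tau'$. Let $\theta^*$ send $W$ to $w$, and send each other variable $V$ to $V\theta$ with all variables and all occurrences of $\bot$ replaced by $0$. By entailment, $\Phi\theta^*$ holds and each $V\theta^*$ accepts its subtree. The induction hypothesis supplies the rest of the run. \qed
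\end{proof}

A run may guess very large terms and compare them with a single constraint. To control this, we separate arithmetic from term structure.

Consider one constraint $\Phi$ under total ground values. For each occurrence of a primitive in $\Phi$, choose whether it is left at $\bot$ or yields \emph{true}, \emph{false} or a real. Name the arguments and the real results of the evaluated arithmetic calls by new real variables $y$. By monotonicity of the primitives, $\Phi$ is equivalent to the finite disjunction, over these choices, of formulas
\[
\exists y\in\REAL^c\ \big(H\wedge S(y)\big),
\]
which we call the \emph{cases} of the rule. Here $S$ is a Boolean combination of polynomial sign conditions, describing the arithmetic calls. The formula $H$ is a conjunction of conditions ``$t\ceq t'$ yields true'' and ``$t\ceq t'$ yields false'' on terms, possibly containing $\bot$. Among these are the equations that tie $y$ to the arguments it names.

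In each case, the values of the variables of $\Phi$ determine $y$. Padding with zeros, we use the same $c\ge1$ in all cases of all rules. Let $K$ be the finite set of reals occurring in $\Prog'$.

A total ground term of size at most $m$ can be written as $\hat w[x]$ with $x\in\REAL^m$. Its \emph{shape} $\hat w$ has variables among $x_1,\dots,x_m$ in place of the reals. A shape is described by a labelled acyclic graph with at most $m$ vertices and bounded out-degree. So there are $(m+1)^{O(m)}$ shapes.

\begin{lemma}[Real Parameters]\label{lem:param}
Fix a shape $\hat w$, a tree $\tau$ and a case for each node. Let $y$ collect the real variables of all these cases. The set of pairs $(x,y)$ that come from a run on $\tau$ from $\hat w[x]$ with these cases is defined by the conjunction of the formulas $S$ of the nodes and a Boolean combination of equalities among the coordinates of $(x,y)$ and the elements of $K$.
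\end{lemma}
\begin{proof}
Apart from the formulas $S$, the requirement on $(x,y)$ is that the formulas $H$ and the equations for the variables $W$ have a common solution in total ground terms. Any permutation of $\REAL$ that fixes $K$ pointwise acts on terms and preserves this requirement. Two tuples with the same equalities among their coordinates and $K$ are related by such a permutation. So the requirement depends only on those equalities. \qed
\end{proof}

\subsection{A Counting Lemma}

A \emph{cell} of a finite family of real polynomials on a set $V$ is a connected component of a subset of $V$ obtained by prescribing the signs of all of them. When $V$ is not mentioned, it is the whole space. We use two known results.

\begin{proposition}[Block Elimination {\cite[Chapter~14]{BPR06}}]\label{prop:elim}
Let $F(z,y)$ be a Boolean combination of sign conditions on $L$ polynomials of degree at most $\delta$, where $z\in\REAL^p$, $y\in\REAL^j$, $j\geq1$ and $L,\delta\ge2$. There is a family of $(L\delta)^{O(j)}$ polynomials in $z$, of degree $(L\delta)^{O(j)}$, such that the truth value of $\exists y\,F(z,y)$ is constant on each of its cells. The implicit constants are absolute.
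\end{proposition}

\begin{proposition}[Cells on a Variety {\cite[Theorem~1.1]{BB12}}]\label{prop:cells}
Let $V\subseteq\REAL^p$ be a real algebraic set of real dimension at most $m$, defined by polynomials of degree at most $\delta_0$, where $\delta_0\ge1$. If $\delta\ge2\delta_0$, a family of $L\geq1$ polynomials of degree at most $\delta$ has at most $(L\delta)^m\,O(\delta_0)^p$ cells on $V$.
\end{proposition}

In the next lemma, $N$ tests share a common part $\tau_0$. The point is that the size of $\tau_0$ is not multiplied by the size $m$ of the codes.

\begin{lemma}[Counting]\label{lem:count}
Let $\tau_0$ be a tree with $T$ nodes. Let $\tau_1,\dots,\tau_N\sqsupseteq\tau_0$ be trees with at most $T+s$ nodes each, where $s\ge1$. Suppose that for every $X\subseteq\{1,\dots,N\}$ there is a total ground term $w_X$ of size at most $m$ such that:
\begin{enumerate}
\item $w_X$ accepts some tree $\tau_X\sqsupseteq\tau_0$ with $\tau_X\sqsupseteq\tau_u$ for all $u\in X$;
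\item $w_X$ accepts no $\tau_u$ with $u\in\{1,\dots,N\}\setminus X$.
\end{enumerate}
Put $M=N+m+T+s$. Then $N=O((m+T)\,s\log M)$. If the translation is directed, then $N=O((ms+T)\log M)$.
\end{lemma}
\begin{proof}
For each $X$, write $w_X=\hat w[x]$. Fix a run on $\tau_X$ from $w_X$, and at each node a case that the run satisfies. Let $y$ collect the real variables of the nodes of $\tau_0$ only. Put $z_X=(x,y)\in\REAL^p$, where $p=m+cT$.

The \emph{label} of $X$ records:
\begin{itemize}
\item the shape $\hat w$ and the cases at the nodes of $\tau_0$;
\item the signs at $z_X$ of the $O(T)$ polynomials in the formulas $S$ of those cases;
\item the ordering, with ties, of the coordinates of $z_X$ and the elements of $K$.
\end{itemize}
There are $M^{O(p)}$ labels. We fix one that occurs and count the sets $X$ that have it.

Let $Z_u$ be the set of $(x,y)\in\REAL^p$ for which there is a run on $\tau_u$ from $\hat w[x]$ that uses the recorded cases and the values $y$ on $\tau_0$. We claim that
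\begin{equation}\label{eq:read}
u\in X\iff z_X\in Z_u .
\end{equation}
If $u\in X$, the chosen run on $\tau_X$ restricts to such a run on $\tau_u$. Conversely, if $z_X\in Z_u$, then $w_X$ accepts $\tau_u$ by Lemma~\ref{lem:runs}, so $u\in X$ by hypothesis~2.

Apply Lemma~\ref{lem:param} to $\tau_u$, and take the disjunction over all choices of cases outside $\tau_0$. This shows that $Z_u$ is defined by a formula $\exists y'\,F(z,y')$ with $y'\in\REAL^{cs}$. The polynomials in $F$ are differences of coordinates and elements of $K$, together with $O(1)$ polynomials for each node. So there are $M^{O(1)}$ of them, of bounded degree.

Apply Proposition~\ref{prop:elim} for each $u$, and let $\mathcal Q$ be the union of the $N$ families obtained. It has $M^{O(s)}$ members, of degree $M^{O(s)}$. By \eqref{eq:read}, different sets $X$ with our label have their points $z_X$ in different cells of $\mathcal Q$.

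\smallskip\noindent[\emph{Arbitrary translations.}] By Proposition~\ref{prop:cells} with $V=\REAL^p$, there are $M^{O(sp)}$ cells. Summing over the labels gives $2^N\le M^{O(sp)}$, which is the first bound.

\smallskip\noindent[\emph{Directed translations.}] Let $Y\subseteq\REAL^p$ be the set of points with the recorded signs and ordering. It contains $z_X$ for every $X$ with our label. By Lemma~\ref{lem:param}, every $(x,y)\in Y$ comes from a run on $\tau_0$ from $\hat w[x]$ with the recorded cases, because $z_X$ does.

For fixed $x$, directedness allows only finitely many runs on $\tau_0$, and each of them determines $y$. So the projection of $Y$ to $\REAL^m$ has finite fibres, and $\dim Y\le m$.

An ordering is specified by comparing consecutive elements. Hence $Y$ is defined by $O(p)$ equations and strict inequalities of bounded degree. Replace each inequality $f>0$ by $\xi^2f=1$, with a new variable $\xi$. This gives a real algebraic set $V\subseteq\REAL^{O(p)}$, defined in bounded degree, that projects onto $Y$ with finite fibres. Thus $\dim V\le m$.

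A cell of $\mathcal Q$ on $V$ projects into a single cell of $\mathcal Q$. So the number of sets $X$ with our label is at most the number of cells on $V$, which is $M^{O(sm)}2^{O(p)}$ by Proposition~\ref{prop:cells}. Summing over the labels gives $2^N\le M^{O(sm+p)}$, which is the second bound. \qed
\end{proof}

\subsection{The Size of Codes}

We can now prove the main result.

\begin{theorem}[Size of Codes]\label{thm:main}
Let $k\ge3$, and consider $\G_k$ over $\F_k$ with the factors of Example~\ref{ex:domains}. For every local translation:
\begin{enumerate}
\item $m(n)=\Omega(n^{k-2}/\log n)$. In particular, the size of the codes is unbounded.
\item If $k\ge4$, or if the translation is directed, then $m(n)=\Omega(n^{k-1}/\log^2n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In $\F_k$ we have $\alpha^v=\{u\mid u\le v\}$, so $A_d=d$. Put $\ell=k-1$. For large $n$, let $\nu$ be the largest power of two with $\ell\nu<n$. Let $I=\{0,\dots,\nu-1\}^\ell$ and $N=\nu^\ell=\Theta(n^{k-1})$. We may assume that $m=m(n)$ is at most $N$.

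\smallskip\noindent[\emph{The values.}] For $u\in I$ put $q(u)=(u,\ \ell\nu-|u|)\in\NAT^k$. For $X\subseteq I$ put
\[
d_X=\{v\in\NAT^k\mid |v|<\ell\nu\}\ \cup\ \{q(u)\mid u\in X\}.
\]
Since $|q(u)|=\ell\nu$, this is a down-set, and it contains $q(u)$ iff $u\in X$. Its depth is at most $n$. So $w_X=\iota(d_X)$ has size at most $m$.

\smallskip\noindent[\emph{The trees.}] Subdivide $I$ repeatedly into $2^\ell$ cubes of half the side. To a cube $Q=u_0+\{0,\dots,\sigma-1\}^\ell$ of this subdivision, associate the vector
\[
a(Q)=(u_0,\ \ell\nu-|u_0|-\ell\sigma).
\]
It lies in $\NAT^k$, because $|u_0|\le\ell(\nu-\sigma)$. Also $a(I)=0$ and $|a(Q)|<\ell\nu$.

If $Q'$ is the subcube of $Q$ with corner $u_0+\frac\sigma2 e$, where $e\in\{0,1\}^\ell$, then
\[
a(Q')-a(Q)=\tfrac\sigma2\,(e,\ \ell-|e|).
\]
If $u\in Q$, then
\[
q(u)-a(Q)=(u-u_0,\ \ell\sigma-|u-u_0|).
\]
Both differences lie in $\NAT^k$, and their coordinate sums are $\ell\sigma/2$ and $\ell\sigma$. For each $v\in\NAT^k$, let the \emph{chain} for $v$ be the sequence $\mathsf a_1^{v_1}\cdots\mathsf a_k^{v_k}$ of unary symbols.

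Fix a power of two $b\le\nu$, and call the cubes of side $b$ \emph{blocks}. We define a tree $t_X(Q)$ for every cube of side $\sigma\ge b$.
\begin{itemize}
\item If $\sigma>b$, take a complete $\fork$ tree with $2^\ell$ leaves, one for each half-size subcube $Q'$. Replace the leaf of $Q'$ by the chain for $a(Q')-a(Q)$, followed by $t_X(Q')$.
\item If $\sigma=b$, take a complete $\fork$ tree with $b^\ell$ leaves, one for each $u\in Q$. If $u\in X$, replace its leaf by the chain for $q(u)-a(Q)$, followed by $\bot$.
\end{itemize}
Leaves are assigned to subcubes and points in a fixed way, independent of $X$.

Let $\tau_X=t_X(I)$. Let $\tau_0$ be obtained from it by replacing the tree of every block by $\bot$. This tree does not depend on $X$. For $u\in I$, let $\tau_u$ extend $\tau_0$ by the nodes on the path from the root of the block of $u$ to the end of the chain of $u$.

Each $\tau_u$ has $s=\ell\log_2b+\ell b=O(b)$ nodes outside $\tau_0$. Since $\ell\ge2$, the number of nodes of $\tau_0$ is
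\[
T=\sum_{\sigma=2b,4b,\dots,\nu}(\nu/\sigma)^\ell\,O(\sigma)=O(N/b^{\ell-1}),
\]
and $T=0$ when $b=\nu$.

Every leaf of $\tau_X$ has vector $a(Q)$ for some block $Q$, or $q(u)$ for some $u\in X$. The tree $\tau_u$ has a leaf with vector $q(u)$, and $\tau_u\sqsubseteq\tau_X$ for $u\in X$. By \eqref{eq:accept}, both hypotheses of Lemma~\ref{lem:count} hold. Moreover $\log M=O(\log n)$.

\smallskip\noindent[\emph{1.}] Take $b=\nu$. Then $T=0$, and the lemma gives $N=O(mn\log n)$.

\smallskip\noindent[\emph{2.}] If $k\ge4$, then $\ell\geq3$, so $Tb=O(N/b)$, and we use the first bound of the lemma. If the translation is directed, we use $T=O(N/b)$ and the second bound. In both cases there is a constant $C\geq1$, independent of $n$ and $b$, such that
\[
N\le C\,(mb+N/b)\log n .
\]
Choose $b$ with $2C\log n\le b<4C\log n$, which is possible for large $n$. The second summand is then at most $N/2$. Hence $m\ge N/(8C^2\log^2n)$. \qed
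\end{proof}

The obstacle also appears with ordinary certainty degrees, once there are infinitely many scenarios. We use a theorem of B\'ar\'any and Larman \cite{BL98}: the convex hull of the integer points in the three-dimensional ball of radius $n$ about the origin has $\Theta(n^{3/2})$ vertices.

\begin{theorem}[Certainty Degrees]\label{thm:omega}
Consider $\G_3$ over $\U^\omega$ with the factors of Example~\ref{ex:domains}. Every local translation has $m(n)=\Omega(\sqrt n/\log n)$.
\end{theorem}
\begin{proof}
Let $B$ be the set of integer points in the ball of radius $n-1$. Let $I$ be the set of vertices of its convex hull that lie in $\NAT^3$. Since $B$ is invariant under sign changes, $N=|I|=\Theta(n^{3/2})$. We may assume $m(n)\le N$.

Each $q\in I$ is the unique maximizer on $B$ of a linear form with integer coefficient vector $\lambda^q$. We may take $\lambda^q\in\NAT^3$. Indeed, $\lambda^q_i<0$ forces $q_i=0$ by symmetry, and then $q$ remains the unique maximizer when the sign of $\lambda^q_i$ is changed.

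We have $\alpha^v(\lambda)=2^{-\lambda\cdot v}$. For $X\subseteq I$, put $d_X=\bigsqcap_{q\in X\cup\{0\}}\alpha^q$. Its budget consists of the vectors $v$ such that
\[
\lambda\cdot v\le\max_{q\in X\cup\{0\}}\lambda\cdot q\qquad\text{for all }\lambda\in\NAT^3 .
\]
The budget contains $X$. Taking $\lambda=\lambda^q$ shows that it contains no $q\in I\setminus X$. Taking $\lambda=\eps_i$ shows that its depth is at most $n$.

Take a complete $\fork$ tree of height $\lceil\log_2N\rceil$, and assign distinct leaves to the elements of $I$. Let $\tau_X$ have the chain for $q$, followed by $\bot$, in place of the leaf of each $q\in X$. Let $\tau_q$ consist of the nodes on the path from the root to the end of the chain for $q$, and let $\tau_0=\bot$. By \eqref{eq:accept}, Lemma~\ref{lem:count} applies with $w_X=\iota(d_X)$, $T=0$ and $s=O(n)$. It gives $N=O(m(n)\,n\log n)$. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

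Over arbitrary qualification domains, a bounded tuple of reals suffices for local translations of all programs with $k$ factors exactly when $k\le2$. For $k\ge4$, passing the budget as a table is optimal in the worst case up to a factor $O(\log^2n)$. For $k=3$ the same holds among directed translations.

We have not determined the order of growth for undirected translations with three factors. It lies between $n/\log n$ and $n^2$. The logarithmic gaps also remain open, as does the question whether fewer than three reals suffice in Theorem~\ref{thm:two}.

The scope of the results should be kept in mind. Our translations take the required qualification value as an input. Unlike the transformation of \cite{CRR09}, they do not return constraints describing the best value, and over an arbitrary domain we do not claim that codes can be computed. The lower bounds use correctness for partial results, which that transformation provides. They do not apply to translations with auxiliary recursive functions, which may spend unbounded time decoding a number. It would be interesting to find the trade-off between that time and the size of the codes.

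\end{document}
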